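# Multi-Observation Regression on a Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-observation regression fits a simple model to a conditional statistic while assuming only that the conditional distribution is Lipschitz in $x\in[0,1]^d$. We ask how much of the curse of dimensionality this can remove, and answer exactly for the maximum of $k$ conditional means, that is, the value of a decision problem with $k$ actions. If the maximum depends on $\gamma$ known coordinates, the minimax squared error from $N$ samples is
$$\Theta\big(N^{-2/(2+d_*)}\big),\qquad d_*=\tfrac1k\,\gamma+\big(1-\tfrac1k\big)\,d .$$
Thus exactly a $1/k$ fraction of the irrelevant dimensions can be removed. The upper bound holds for every distribution of $x$ and needs no margin condition. The lower bound holds already for the uniform distribution. The $k$ in the exponent differs from the number of observations that a bounded loss needs to elicit the maximum, which we show is exactly $2k-1$. Our loss construction also elicits the upper confidence bound of every finite-variance distribution, solving an open problem of Frongillo, Mehta, Morgan and Waggoner.

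## 1 Introduction

A statistic of the distribution of $y$ given $x$ can be a simple function of $x$ even when the quantities used to compute it are not. Fitting those quantities separately then costs the nonparametric rate, which for Lipschitz functions is a squared error of $N^{-2/(2+d)}$ (Stone, 1982).

Frongillo et al. (2018) proposed fitting the statistic directly. They merge nearby data points into *metasamples* $(x,y_1,\dots,y_m)$ and minimize an $m$-observation loss (Casalaina-Martin et al., 2017). They show that this can beat separate fitting for the variance in one dimension, and that the variance requires $\Omega(2^{d/2})$ samples on the Boolean hypercube.

The exponents in their upper bounds do not involve $m$. This raises a question: *does the number of labels that must be seen together affect the rate of convergence, and if so, is it the number that a loss needs?* We study this for $\max_{i\le k}\mathbb E[Y_i\mid X=x]$. The answer to the first part is yes, and to the second, no.

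**Contributions.** We determine the minimax rate stated in the abstract (§4). Every $k$ gives a different exponent. Whenever $\gamma<d$, the rate is polynomially faster than that of fitting the $k$ means separately, which is the best earlier guarantee we know in this setting. On the Boolean hypercube, estimating a constant maximum to accuracy $\varepsilon$ takes $\Theta(2^{d(1-1/k)}/\varepsilon^2)$ samples.

Our algorithms never try to identify the best action. They test a proposed value using a product of $k$ majority votes (§3). The lower bound uses a random field in which some action attains the maximum at every point, although all moments of order below $k$ agree with those of a field having independent grid values.

Finally, we show that a bounded loss needs exactly $2k-1$ observations to elicit the maximum (§5). In high dimension, regression therefore becomes possible long before the data contain one exact metasample for any such loss.

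**Applications.** If $Y_i$ is the outcome of treatment $i$, the maximum is the value of the best treatment at $x$. Our algorithms read one randomly chosen coordinate of each label, so they apply to uniformly randomized trials. If $Y$ is a one-hot class label, the maximum is one minus the conditional Bayes error. A constant model then says that the noise rate is the same everywhere, while the correct class and the pattern of mistakes may vary.

## 2 Background: Regression and Elicitation

Let $\mathcal D$ be an unknown distribution on $\mathcal X\subseteq[0,1]^d$. Given $X=x$, the label $Y\in[0,1]^k$ has law $\mathcal D_x$, where $k\ge2$. We observe $N\ge2$ independent pairs $(X,Y)$. Write
$$\mu_i(x)=\mathbb E[Y_i\mid X=x],\qquad f^*(x)=\max_{i}\mu_i(x).$$
We adopt the Lipschitz assumption of Frongillo et al. (2018) and, as in their §5.1, assume that the model is correct:
$$D_{TV}(\mathcal D_x,\mathcal D_{x'})\le K\|x-x'\|_2, \tag{A1}$$
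$$f^*\in\mathcal F. \tag{A2}$$
Here $K>0$ and $\mathcal F$ are known. By (A1), each $\mu_i$ is $K$-Lipschitz, and so is $f^*$. We may therefore assume that every member of $\mathcal F$ is $K$-Lipschitz with values in $[0,1]$.

The *risk* of an estimator is $\mathbb E\|\hat f-f^*\|^2_{L_2(\mathcal D)}$. Positive constants $c,C$ may depend on $k,d,K$, while $c_k,C_k$ depend only on $k$.

Let $H(\varepsilon)$ be the logarithm of the least number of $[0,1]$-valued functions that cover $\mathcal F$ to within $\varepsilon$ in supremum norm. For $\gamma\in\{0,\dots,d\}$, let $\mathcal F_\gamma$ consist of the $K$-Lipschitz functions $[0,1]^d\to[0,1]$ that depend only on the first $\gamma$ coordinates. Thus $\mathcal F_0$ is the class of constants. We use the classical bound $H(\varepsilon)\le C\varepsilon^{-\gamma}$ for $\mathcal F_\gamma$ with $\gamma\ge1$ (Kolmogorov and Tikhomirov, 1959). Since Lipschitz functions extend to the cube, $H(\varepsilon)\le C\varepsilon^{-d}$ for every $\mathcal F$.

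**Rates for related problems.** Simple statistics with rough nuisance functions have been studied most closely for the variance. See Shen et al. (2020), whose rate also mixes the complexities of statistic and nuisance, and more recently Aronow and Lopatto (2026) and Dobriban et al. (2026). The variance is a polynomial in the distribution, whereas the maximum is not differentiable. For the average of $f^*$, Luedtke and van der Laan (2016) and Whitehouse et al. (2025) obtain root-$N$ inference under further conditions that we do not impose.

The closest antecedent of our exponent is due to Lepski, Nemirovski and Spokoiny (1999). They estimate the $L_r$ norm of a univariate Lipschitz signal in white noise with optimal squared error $N^{-2/(3-1/r)}$ when $r$ is even. For other $r$, only a logarithmic improvement on Stone's rate is possible (see also Han et al., 2020). Since $\max(a,b)=\frac12(a+b+|a-b|)$, averaging a general maximum belongs to this second regime. Our results show that (A2) restores a polynomial gain for every $k$. For $k=2$ and $\gamma=0$, our exponent is also that of nonparametric testing (Ingster, 1993).

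**Elicitation.** An $m$-observation loss $\ell(r,y^1,\dots,y^m)$ *elicits* a statistic $\Gamma$ if, for every label distribution $p$ under consideration, $\Gamma(p)$ is the unique minimizer of $r\mapsto\mathbb E\,\ell(r,Y^1,\dots,Y^m)$, where the $Y^j$ are independent with law $p$.

## 3 Algorithms

Draw $N'\sim\mathrm{Pois}(N/2)$ and keep the first $N'$ samples. If $N'>N$, return any hypothesis. This has probability at most $(e/4)^{N/2}$ and adds $O(1/N)$ to the risk. All our bounds absorb that term, so the analysis treats the sample size as exactly Poisson.

Assign each sample to an independent uniform action $i\in[k]$ and retain only $Y_i$.

**Algorithmic approach.** For $t\ge\max_i\mu_i$, consider $\prod_i(t-\mu_i)$. Its size says little about the maximum, because the other $k-1$ factors are unknown. Its relative growth is informative. A small increase in $t$ multiplies the product by a large factor if $t$ is close to the maximum, and by a factor near one otherwise. Comparing the product at a larger threshold with twice the product at $t$ therefore gives a test whose sign does not depend on the other means. Majority votes make this test bounded.

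### 3.1 Scoring a guess in one cell

> **Algorithm 1: Cell Score.** *Input:* a cell $A\subseteq\mathcal X$, a scale $\delta\le1/9$, and a guess $s\in[0,1]$.
>
> 1. Let $n_A$ be the minimum, over actions, of the number of samples in $A$ assigned to that action. If $n_A=0$, return $0$.
> 2. Let $n$ be the largest odd integer at most $\min\{n_A,(4\delta)^{-2}\}$. In order of arrival, form $\lfloor n_A/n\rfloor$ disjoint metasamples, each containing $n$ labels per action.
> 3. At a threshold $t\in[0,2]$, each label $y$ independently casts a vote in $\{\pm1\}$ with mean $(t-y)/2$. For a metasample, let $W(t)$ be the product of the $k$ actions' majority votes.
> 4. With $t=s+\delta/2$ and $\theta=(\sqrt n\,\delta)^k/6$, return
> $$Z_A(s)=\theta\sum_{\text{metasamples}}\frac{W(t+8\delta)-2W(t)}{3}.$$

Cells of mass zero receive no data and can be ignored. For the others, define
$$r_A=\max_i\mathbb E[Y_i\mid X\in A],\qquad \lambda_A=\frac{N\mathcal D(A)}{2k},\qquad \phi(u)=\min\{u,u^k\}.$$

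**Lemma 1 (Cell Lemma).** *Scores of disjoint cells are independent. There is $c_k>0$ such that, with $I_A=c_k\phi(\lambda_A\delta^2)$:*

1. *if $|s-r_A|\le\delta/2$, then $\mathbb Ee^{-Z_A(s)}\le e^{-I_A}$;*
2. *if $s\ge r_A+24k\delta$, then $\mathbb Ee^{Z_A(s)}\le e^{-I_A}$.*

The proof is in §A. The lemma says nothing about guesses that are too low. To compare two hypotheses, we therefore test the higher one in each cell.

### 3.2 Combining cells

Both remaining algorithms take an accuracy $h\le1/9$ and use the scales $\delta=h,2h,4h,\dots$ that do not exceed $1/9$. The largest scale exceeds $1/18$.

> **Algorithm 2: Tournament.** At each scale $\delta$:
>
> 1. Partition $\mathcal X$ into at most $C\delta^{-d}$ cells of diameter at most $\delta/(8K)$, and choose a point $x_A$ in each.
> 2. Take a minimum $\delta/8$-cover of $\mathcal F$. Assign each $f\in\mathcal F$ to a center within $\delta/8$, and let $f_\delta(A)$ be that center's value at $x_A$. Put $\mathcal G_\delta=\{f_\delta:f\in\mathcal F\}$.
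> 3. For $g,g'\in\mathcal G_\delta$, compute
> $$\Lambda(g,g')=\sum_{A:\,g(A)\ge g'(A)+25k\delta}Z_A(g(A))-\sum_{A:\,g'(A)\ge g(A)+25k\delta}Z_A(g'(A)).$$
> 4. Accept $g$ if $\Lambda(g,g')\ge-V_\delta$ for all $g'$, where $V_\delta=H(\delta/8)+\log N$.
>
> Return an $f\in\mathcal F$ whose $f_\delta$ is accepted at every scale, or any $f\in\mathcal F$ if there is none.

Each score $Z_A(s)$ is computed once per scale, so $\Lambda$ is antisymmetric. Building estimators from pairwise tests on a cover is the method of Le Cam (1973) and Birgé (1983). It is not computationally efficient in general. For constants there is a faster procedure, which also avoids a logarithmic factor.

> **Algorithm 3: Refinement.** Fix one partition into cells of diameter at most $h/(8K)$, and set $\hat r=1/2$. Visit the scales from largest to smallest. At scale $\delta$, consider the multiples $s\in[0,1]$ of $\delta/4$ with $|s-\hat r|\le51k\delta$. Replace $\hat r$ by the largest one with $\sum_AZ_A(s)>0$, if there is one. After the last scale, return $\hat r$.

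## 4 Risk bounds

### 4.1 Upper bounds for arbitrary distributions

**Theorem 2.** *Assume (A1) and (A2). For every $\mathcal D$, the risk of Algorithm 2 is at most*
$$C\left(h^2+\frac{\big(H(h/8)+\log N\big)^{1/k}\,h^{-d(1-1/k)}}{N}+\frac{\log N\,\log(1/h)}{N}\right).$$

The complexity term is a weighted geometric mean. The entropy of the model has weight $1/k$, and the number of cells has weight $1-1/k$. For a parametric class, with $H(\varepsilon)=O(\log(1/\varepsilon))$, optimizing $h$ gives risk
$$O\Big(\big((\log N)^{1/k}/N\big)^{2/(2+d(1-1/k))}\Big).$$

**Theorem 3.** *Assume (A1), and suppose $f^*$ is constant. If the partition in Algorithm 3 has $M$ cells and $Nh^2\ge M^{1-1/k}$, then for every $\mathcal D$ its risk is at most $C_kh^2$.*

Both theorems are proved in §B.

### 4.2 A matching lower bound under the uniform distribution

Recall that $d_*=\gamma/k+(1-1/k)d$.

**Theorem 4.** *Let $\mathcal D$ be uniform on $[0,1]^d$ and let $\gamma\in\{0,\dots,d\}$. Every estimator has risk at least $cN^{-2/(2+d_*)}$ on some instance that satisfies (A1) and has $f^*\in\mathcal F_\gamma$.*

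The proof is in §C. Its main difficulty is that neighboring regions cannot choose their best actions independently. Interpolating between two mean vectors with the same maximum usually lowers the maximum. A common way around such problems is a design with gaps between the regions (see Shen et al., 2020, Remark 3).

We instead multiply $2^d$ independent random masks on a grid. Each mask guarantees a common best action on one family of disjoint grid cubes, and the families together cover the space. The masks can then be exchanged, one at a time, for independent bits without changing any moment of order below $k$.

**Corollary 5 (Minimax rate).** *For all $k\ge2$, $d\ge1$ and $\gamma\in\{0,\dots,d\}$, the minimax risk for $\mathcal F_\gamma$ under (A1) is $\Theta(N^{-2/(2+d_*)})$. This holds both for arbitrary unknown $\mathcal D$ and for known uniform $\mathcal D$.*

**Proof.** Theorem 4 is the lower bound. For $\gamma\ge1$, apply Theorem 2 with $h=\frac19N^{-1/(2+d_*)}$, noting that $H(h/8)+\log N\le Ch^{-\gamma}$. For $\gamma=0$, apply Theorem 3 with $M\le Ch^{-d}$ and $h$ a sufficiently large multiple of $N^{-1/(2+d_*)}$. If this $h$ exceeds $1/9$, the bound is trivial. ∎

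### 4.3 Sample complexity and dimension

The same exponent occurs in classification, where the $k$ means sum to one.

**Theorem 6.** *Let $\mathcal D$ be uniform on a set $\mathcal X$ of $M$ points at mutual distance at least $\Delta$, and let $Y\in\{e_1,\dots,e_k\}$. Over instances that satisfy (A1) and have constant $f^*$, the minimax risk is at least*
$$c_k\min\big\{1,\ (K\Delta)^2,\ M^{1-1/k}/N\big\}.$$

The proof is in §C.3. Taking $\mathcal X$ to be a grid with $\lceil N^{1/(2+d(1-1/k))}\rceil$ points per side matches Theorem 3. So over arbitrary $\mathcal X$ and $\mathcal D$, a constant Bayes error with $k$ classes has minimax risk $\Theta(N^{-2/(2+d(1-1/k))})$.

Taking single points as cells in Theorem 3 gives the following.

**Corollary 7.** *Let $\mathcal D$ be uniform on $\mathcal X=\{0,1\}^d$ and let $K=1$. The minimax risk for a constant $f^*$ is $\Theta(\min\{1,2^{d(1-1/k)}/N\})$, with constants depending only on $k$.*

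This is a $k$-way counterpart of the birthday bound of Frongillo et al. (2018, §4.3), here with a matching upper bound. The collision threshold $M^{1-1/k}$ also governs the estimation of Rényi entropy of integer order $k$ (Acharya et al., 2015).

## 5 Comparison to Multi-Observation Losses

One might expect a $k$-observation loss behind these rates. In fact almost twice as many observations are needed.

**Theorem 8.** *A bounded measurable $m$-observation loss, with reports in $[0,1]$, can elicit $\max_{i\le k}\mathbb EY_i$ for all distributions on $[0,1]^k$ if and only if $m\ge2k-1$.*

On the Boolean hypercube, the expected number of $(2k-1)$-tuples of samples with a common $x$ is at most $N^{2k-1}2^{-d(2k-2)}$. Hence $\Omega(2^{d(1-1/(2k-1))})$ samples are needed before even one exact metasample for such a loss is likely to appear. Corollary 7 achieves any fixed accuracy with $O(2^{d(1-1/k)})$ samples. For two actions, the comparison is $2^{2d/3}$ against $2^{d/2}$. This concerns exact elicitation, and does not rule out losses tuned to a target accuracy.

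The loss we construct selects the largest root of a real-rooted polynomial. The upper confidence bound $\mathrm{ucb}_\lambda(Y)=\mathbb EY+\lambda\sqrt{\operatorname{Var}Y}$ is also such a root. Frongillo et al. (2018, §6) asked for a loss that elicits it without restrictions on the distribution.

**Proposition 9.** *For $\lambda\ge0$, the loss*
$$\ell(r,y_1,y_2,y_3)=\int_0^re^t\,(t-y_3)\Big[(t-y_1)(t-y_2)-\tfrac{\lambda^2}{2}(y_1-y_2)^2\Big]dt,\qquad r\in\mathbb R,$$
*elicits $\mathrm{ucb}_\lambda$ for every distribution on $\mathbb R$ with finite variance.*

Up to sign, the bracket is the function that Frongillo et al. integrate. The factor $t-y_3$ makes both roots of its expectation local minima, and $e^t$ favors the larger one. Both results are proved in §D.

## 6 Conclusion and Future Work

For the maximum of $k$ means, a correct simple model removes exactly a $1/k$ share of the irrelevant dimensions. The statistical cost is governed by $k$, while the cost of elicitation is $2k-1$.

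We have not addressed adaptation to $K$, smoother conditional distributions, or efficient algorithms for large classes. It also remains to determine whether the logarithmic factor for general parametric classes is necessary, and how the rate deteriorates when (A2) holds only approximately.

## A Proof of the Cell Lemma

By Poisson splitting, the data of distinct cell–action pairs are independent. In cell $A$, each action has a $\mathrm{Pois}(\lambda_A)$ count. Condition on these counts and suppose $n_A\ge1$. The labels of action $i$ are then i.i.d. with mean $\bar\mu_i=\mathbb E[Y_i\mid X\in A]$.

**Majority votes.** Write $n=2l+1$, and let $\psi(a)$ be the expected majority of $n$ independent signs with mean $a$. Differentiating the binomial tail gives
$$\psi'(a)=\kappa(1-a^2)^l,\qquad \kappa=n\binom{2l}{l}4^{-l}\ge\frac{\sqrt n}{2}.$$
So $\psi(0)=0$, and $\psi$ is increasing and concave on $[0,1]$. For $0\le a\le n^{-1/2}$ we have $(1-a^2)^l\ge1/2$, and hence $\kappa a/2\le\psi(a)\le\kappa a$. Since $4\delta\le n^{-1/2}$,
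$$\psi(4\delta)\ge4\psi(\delta/2),\qquad \psi(4\delta)\ge\sqrt n\,\delta. \tag{1}$$

**One metasample.** Put
$$P(t)=\mathbb EW(t)=\prod_i\psi\Big(\frac{t-\bar\mu_i}{2}\Big),\qquad T=\frac{W(t+8\delta)-2W(t)}3\in[-1,1].$$
In both cases of the lemma $t\ge r_A$, so all factors are nonnegative.

In case 1, $t-r_A\le\delta$. When $t$ increases by $8\delta$, the factor of a best action grows at least fourfold by (1), and no factor decreases. Therefore
$$\mathbb ET\ge P(t+8\delta)/6\ge\psi(4\delta)^k/6\ge\theta.$$

In case 2, every $t-\bar\mu_i$ is at least $24k\delta$. By concavity, $P(t+8\delta)\le(1+\frac1{3k})^kP(t)\le\frac32P(t)$. Therefore $\mathbb ET\le-P(t)/6\le-\theta$.

Hoeffding's lemma now gives $\mathbb Ee^{\mp\theta T}\le e^{-\theta^2/2}$, with the upper sign in case 1. The metasamples are independent, there are at least $n_A/(2n)$ of them, and $n\delta^2\ge\frac1{48}\min\{n_A\delta^2,1\}$. Consequently,
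$$\mathbb E\big[e^{\mp Z_A(s)}\mid\text{counts}\big]\le\exp\big(-c_0\phi(n_A\delta^2)\big) \tag{2}$$
for some $c_0=c_0(k)\in(0,1]$. This also holds when $n_A=0$.

**Averaging over counts.** Write $\lambda=\lambda_A$. If $\lambda\le32\log(2k)$, then $\Pr[n_A\ge1]=(1-e^{-\lambda})^k\ge c_k\lambda^k$. The mean of the right side of (2) is then at most
$$1-c_k\lambda^k\big(1-e^{-c_0\delta^{2k}}\big)\le\exp\big(-c_k'(\lambda\delta^2)^k\big),$$
which suffices.

Otherwise, the Poisson tail bound gives $\Pr[n_A<\lambda/2]\le ke^{-\lambda/8}\le e^{-\lambda/16}$. Let $a=c_0\phi(\lambda\delta^2/2)$, and note that $a\le\lambda/32$. The mean is at most
$$e^{-a}+(1-e^{-a})e^{-\lambda/16}\le e^{-a}\big(1+ae^{-\lambda/32}\big)\le e^{-a/2}.$$
The inequality $\phi(u/2)\ge2^{-k}\phi(u)$ completes the proof. ∎

## B Proofs of the upper bounds

Let $S$ be a collection of at most $M$ cells, with total mass $\mathcal D(S)$, and put $I(S)=\sum_{A\in S}I_A$. Separate the cells with $\lambda_A\delta^2\ge1$ from the rest, and apply Hölder's inequality to the rest. This gives
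$$N\delta^2\mathcal D(S)\le C_k\Big(I(S)+I(S)^{1/k}M^{1-1/k}\Big). \tag{3}$$

### B.1 Proof of Theorem 2

Fix a scale $\delta$ and write $g^*=f^*_\delta$. By the choice of cells and cover, for every $f\in\mathcal F$ and $x\in A$,
$$|f_\delta(A)-f(x)|\le\delta/4,\qquad |g^*(A)-r_A|\le\delta/4. \tag{4}$$
For $g\in\mathcal G_\delta$, let $S_g$ be the collection of cells where $|g-g^*|\ge25k\delta$.

Consider $\Lambda(g^*,g)$. By (4), every guess in its first sum satisfies case 1 of Lemma 1, and every guess in its second sum satisfies case 2. Independence gives $\mathbb Ee^{-\Lambda(g^*,g)}\le e^{-I(S_g)}$. By Markov's inequality and a union bound, with probability at least $1-1/N$,
$$\Lambda(g^*,g)\ge I(S_g)-V_\delta\qquad\text{for all }g\in\mathcal G_\delta. \tag{5}$$
There are $O(\log(1/h))$ scales, so failures of (5) contribute $O(\log(1/h)/N)$ to the risk.

Suppose (5) holds at every scale. Then $f^*$ is accepted at every scale, and so the output $\hat f$ is too. For $g=\hat f_\delta$, acceptance and antisymmetry give $\Lambda(g^*,g)\le V_\delta$. Hence $I(S_g)\le2V_\delta$.

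By (4), every $x$ with $|\hat f(x)-f^*(x)|\ge26k\delta$ lies in a cell of $S_g$. So (3) yields
$$\delta^2\,\mathcal D\big(|\hat f-f^*|\ge26k\delta\big)\le\frac CN\Big(V_\delta+V_\delta^{1/k}\delta^{-d(1-1/k)}\Big).$$
The largest scale has $52k\delta>1$. Splitting the error by scale therefore gives
$$\|\hat f-f^*\|^2_{L_2(\mathcal D)}\le(26kh)^2+\frac CN\sum_\delta\Big(V_\delta+V_\delta^{1/k}\delta^{-d(1-1/k)}\Big).$$
Now $V_\delta\le V_h$, and the bound $H(\delta/8)\le C\delta^{-d}$ gives
$$V_\delta\le CV_h^{1/k}\delta^{-d(1-1/k)}+\log N.$$
The sum of $\delta^{-d(1-1/k)}$ over scales is geometric and at most $Ch^{-d(1-1/k)}$. The theorem follows. ∎

### B.2 Proof of Theorem 3

Let $f^*\equiv r$, so that $|r_A-r|\le h/8$ in every cell. At scale $\delta=2^jh$, let $I$ be the sum of $I_A$ over all cells. By (3) and the hypothesis on $N$, we have $4^j\le C_k(I+I^{1/k})$. This implies $I\ge c_k4^j$.

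Consider the $O(k)$ multiples $s\in[0,1]$ of $\delta/4$ within $101k\delta$ of $r$. Call the scale *good* if, among these points, the total score is positive whenever $|s-r|\le\delta/4$ and nonpositive whenever $s\ge r+25k\delta$. By Lemma 1 and Markov's inequality, the scale is bad with probability at most $C_k\exp(-c_k4^j)$.

Suppose a scale is good and $|\hat r-r|\le50k\delta$ on entering it. The search window contains a candidate within $\delta/4$ of $r$, and all its candidates are within $101k\delta$ of $r$. So the updated estimate is within $25k\delta$ of $r$. This is the entry condition for the next scale, and the condition holds trivially at the first.

If every scale is good, the final error is at most $25kh$. If $\delta$ is the largest bad scale, the remaining updates move $\hat r$ by at most $102k\delta$ in total, so the final error is at most $152k\delta$. The risk is therefore at most
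$$C_kh^2\Big(1+\sum_{j\ge0}4^je^{-c_k4^j}\Big)\le C_k'h^2.\qquad∎$$

## C Proofs of the lower bounds

We may give the learner $\mathrm{Pois}(2N)$ samples. Indeed, the total variation distance between two mixtures of i.i.d. experiments is nondecreasing in the sample size, and $\Pr[\mathrm{Pois}(2N)\ge N]\ge1/2$. The distance with $N$ samples is therefore at most twice the distance in the Poisson experiment.

### C.1 Two lemmas

The first lemma is a Poisson form of the standard moment-matching bound (Lepski et al., 1999; Wu and Yang, 2020).

**Lemma 10.** *Let $U,U'$ be random vectors whose mixed moments agree through total degree $k-1$. Suppose $U_j,U_j'\in[(1-\epsilon)w_j,(1+\epsilon)w_j]$, where $w_j>0$, $\epsilon\le1/2$ and $\epsilon^2\sum_jw_j\le\eta\le1$. Let $P$ and $P'$ be the mixtures of $\bigotimes_j\mathrm{Pois}(U_j)$ and $\bigotimes_j\mathrm{Pois}(U'_j)$. Then $\chi^2(P'\|P)\le4e^{32}\eta^k$.*

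*Consequently, the products of $B$ such pairs are within $O(\sqrt{B\eta^k})$ in total variation.*

**Proof.** Set $\omega_j=\exp\mathbb E\log U_j$ and $Q=\bigotimes_j\mathrm{Pois}(\omega_j)$. Define $u_j=(U_j-\omega_j)/\sqrt{\omega_j}$ and $u'_j=(U'_j-\omega_j)/\sqrt{\omega_j}$. Both vectors have squared norm at most $8\eta$.

For fixed $U$, the likelihood ratio against $Q$ at counts $(n_j)$ is
$$L_U=\prod_je^{\omega_j-U_j}(U_j/\omega_j)^{n_j},$$
and $\mathbb E_Q[L_UL_{U'}]=e^{\langle u,u'\rangle}$. Expanding the exponential gives
$$\int\Big(\frac{dP}{dQ}-\frac{dP'}{dQ}\Big)^2dQ=\sum_{l\ge k}\frac{\|\mathbb Eu^{\otimes l}-\mathbb Eu'^{\otimes l}\|^2}{l!}\le4e^8\eta^k.$$

Next, $U_j/\omega_j\ge1/3$, and $z-1-\log z\le3(z-1)^2$ for $z\ge1/3$. Since $\mathbb E\log(U_j/\omega_j)=0$, it follows that $\sum_j(\mathbb EU_j-\omega_j)\le3\mathbb E\|u\|^2\le24$. By Jensen's inequality,
$$dP/dQ\ge\exp\mathbb E\log L_U\ge e^{-24}.$$
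The two displays give the $\chi^2$ bound. The last claim follows from $\mathrm{KL}\le\chi^2$, additivity of KL, and Pinsker's inequality. ∎

The second lemma is an inclusion–exclusion construction of a kind familiar from limited independence (see Benjamini et al., 2012).

**Lemma 11.** *Let $n_0=k2^d$ and $q=1/n_0$. There is a law on $n_0$ bits under which any $k-1$ bits are independent $\mathrm{Bernoulli}(q)$ variables, and at most $k-1$ bits equal one.*

**Proof.** For $|S|\le k-1$, let the set of ones equal $S$ with probability
$$\pi(S)=\sum_{T\supseteq S,\ |T|\le k-1}(-1)^{|T\setminus S|}q^{|T|}=q^{|S|}\sum_{j=0}^{k-1-|S|}(-1)^j\binom{n_0-|S|}{j}q^j.$$
The alternating terms are nonincreasing in size, so $\pi(S)\ge0$. Möbius inversion gives $\sum_{S\supseteq T}\pi(S)=q^{|T|}$ for $|T|\le k-1$. The case $T=\emptyset$ shows that the total mass is one, and the other cases give the independence. ∎

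We call this the *sparse law*.

### C.2 Proof of Theorem 4

Labels will take values in $\{0,e_1,\dots,e_k\}$. Write $p(\mu)$ for the law that gives $e_i$ probability $\mu_i$ and gives the remaining probability to $0$. It has mean $\mu$ and is affine in $\mu$. Let $r_0=1/(k+1)$.

**Two scalar laws.** Let $\rho=q^{2^d}$. Choose distinct $a_1,\dots,a_k\in[-1,0]$, with Lagrange basis polynomials $L_1,\dots,L_k$. Define
$$\nu_0(a_j)=\frac1k,\qquad \nu_1(a_j)=\frac1k+\frac{1-\rho}{\rho}\big(L_j(0)-L_j(\tau)\big).$$
Fix $\tau\in(0,1]$, depending only on $k$ and $d$, small enough that these weights are positive. They sum to one because $\sum_jL_j\equiv1$.

For $b\in\{0,1\}$, let $\bar\nu_b$ be the law of a variable that equals $\tau b$ with probability $1-\rho$ and is drawn from $\nu_b$ otherwise. By Lagrange interpolation, $\bar\nu_0$ and $\bar\nu_1$ have the same moments through degree $k-1$.

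**Constructing the instances.** Let $G=\{0,\dots,n\}^d$, where the integer $n$ is chosen below. Fix bits $\sigma_u$ for $u\in\{0,\dots,n\}^\gamma$. For $z\in G$, let $\sigma(z)$ be the bit indexed by the first $\gamma$ coordinates of $z$. When $\gamma=0$ there is a single bit.

For each *layer* $l\in\{0,1\}^d$, partition $\mathbb Z^d$ into the *blocks* $l+2z+\{0,1\}^d$, $z\in\mathbb Z^d$. In every block that meets $G$, draw the $k2^d$ bits $b^l_{i,z}$, one for each action and site, from the sparse law. Do this independently across blocks and layers. Independently draw $\alpha_{i,z}\sim\nu_{\sigma(z)}$, and set
$$B_{i,z}=\prod_lb^l_{i,z},\qquad v_{i,z}=(1-B_{i,z})\,\tau\sigma(z)+B_{i,z}\,\alpha_{i,z}.$$

The functions $\xi_z(x)=\prod_j(1-|nx_j-z_j|)_+$, for $z\in G$, form a partition of unity on $[0,1]^d$. Define
$$\mu_i(x)=r_0+h\sum_z\xi_z(x)v_{i,z},\qquad \mathcal D_x=p(\mu(x)),$$
where
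$$h=\frac1n\min\Big\{\frac{K}{2k\sqrt d},\ \frac1{2k(k+1)}\Big\}.$$
Since $|v_{i,z}|\le1$, these are probability distributions. The partial derivatives of $\mu_i$ are at most $2hn$ in size, and $D_{TV}(p(\mu),p(\mu'))\le\|\mu-\mu'\|_1$. So (A1) holds.

We always have $v_{i,z}\le\tau\sigma(z)$. The vertices of any grid cube form a block in one of the layers. That block has at most $k-1$ ones, so some action $i$ has only zeros in it. For this action, $v_{i,z}=\tau\sigma(z)$ at every vertex of the cube. It follows that, for every $x$,
$$f^*(x)=r_0+h\tau\sum_z\xi_z(x)\sigma(z). \tag{6}$$
This depends only on the first $\gamma$ coordinates of $x$, so $f^*\in\mathcal F_\gamma$.

**Revealing the sites.** Let $\beta_z=\int\xi_z\le n^{-d}$. One can generate a sample by choosing $z$ with probability $\beta_z$, drawing $X$ from the density $\xi_z/\beta_z$, and independently drawing $Y\sim p(r_0\mathbf 1+hv_z)$. This has the correct joint law because $p$ is affine.

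It therefore suffices to compare the counts of the pairs $(z,Y)$, from which the data can be simulated. Given $v$, these counts are independent Poisson variables. Each mean is affine in $v_z$ and within a factor $1\pm\epsilon$ of $2N\beta_zr_0$, where $\epsilon=k(k+1)h\le1/2$. For any group of at most $2^d$ sites, we may take
$$\eta=2^{d+1}Nn^{-d}\epsilon^2\le CNn^{-d-2}$$
in Lemma 10, provided $\eta\le1$.

**Indistinguishability.** Suppose $\sigma$ and $\sigma'$ differ only at $u$. Let $G_u$ be the set of $(n+1)^{d-\gamma}$ sites whose first $\gamma$ coordinates are $u$. Starting from the construction for $\sigma$, visit the layers one at a time. In each layer, replace the sparse law by independent $\mathrm{Bernoulli}(q)$ bits in every block that meets $G_u$.

To bound the effect of one step, condition on all the $\alpha_{i,z}$ and on all bits not being replaced. The affected blocks are disjoint and independent, and there are at most $|G_u|$ of them. Within each, the Poisson means are affine in the bits being replaced. By Lemma 11, their mixed moments through degree $k-1$ do not change. The counts at other sites are conditionally independent of these blocks and keep their law. By Lemma 10 and convexity of total variation, the step changes the law of the data by at most $C\sqrt{|G_u|\eta^k}$.

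After $2^d$ steps, the $B_{i,z}$ with $z\in G_u$ are independent $\mathrm{Bernoulli}(\rho)$ variables. So the corresponding $v_{i,z}$ are i.i.d. with law $\bar\nu_{\sigma_u}$. They are independent of the rest of the field, whose law does not involve $\sigma_u$.

Now replace $\bar\nu_{\sigma_u}$ by $\bar\nu_{\sigma'_u}$. Lemma 10, applied site by site, gives the same bound for this step. Finally, restore the sparse laws in $2^d$ more steps, arriving at the construction for $\sigma'$. The total distance is at most
$$C\sqrt{n^{d-\gamma}\big(Nn^{-d-2}\big)^k}=C\big(Nn^{-(2+d_*)}\big)^{k/2}.$$
Take $n=\lceil C_1N^{1/(2+d_*)}\rceil$ with $C_1$ large. Then $\eta\le1$, since $d_*\le d$, and the laws of $N$ samples under $\sigma$ and $\sigma'$ are within $1/2$ in total variation.

**From testing to risk.** We finish with Assouad's argument. The sets
$$R_u=\{x\in[0,1]^d:|nx_j-u_j|\le1/(4d)\text{ for all }j\le\gamma\}$$
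are disjoint, and each has volume at least $(4dn)^{-\gamma}$. On $R_u$, the bit $\sigma_u$ has weight at least $3/4$ in (6). Hence on this set $f^*\ge r_0+3h\tau/4$ if $\sigma_u=1$, and $f^*\le r_0+h\tau/4$ if $\sigma_u=0$.

Given an estimator $\hat f$, guess $\sigma_u=1$ exactly when $\hat f\ge r_0+h\tau/2$ on at least half of $R_u$. A wrong guess forces an integrated squared error of at least $(h\tau/4)^2\operatorname{vol}(R_u)/2$ on $R_u$. For uniformly random $\sigma$, each guess is wrong with probability at least $1/4$. Summing over $u$, the average risk is at least $ch^2\ge c'N^{-2/(2+d_*)}$. ∎

### C.3 Proof of Theorem 6

Let $\Pi=\{v\in\mathbb R^k:\sum_iv_i=0\}$ and $S=\{v\in\Pi:\max_iv_i=1\}$. The set $S$ contains a relatively open piece of each of the $k$ distinct hyperplanes $\{v_i=1\}$ of $\Pi$. So no nonzero polynomial on $\Pi$ of degree at most $k-1$ vanishes on $S$. We can therefore choose points $s_1,\dots,s_J\in S$ whose evaluations form a basis for the dual of this polynomial space.

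Let $\pi_0$ be uniform on these points. For small $\tau$, a square invertible linear system determines weights on the points $(1+\tau)s_j$ that reproduce the moments of $\pi_0$ through degree $k-1$. The weights are continuous in $\tau$ and equal $1/J$ at $\tau=0$. For some $\tau=\tau(k)\in(0,1]$, they thus define a probability law $\pi_1$.

Under hypothesis $b\in\{0,1\}$, draw $v_x\sim\pi_b$ independently for each $x$, and use the class probabilities $\mathbf 1/k+hv_x$. Then $f^*\equiv1/k+h(1+b\tau)$. Choose
$$h^2=c_k\min\{1,(K\Delta)^2,M^{1-1/k}/N\}$$
with $c_k$ small. Since $\|v_x\|_\infty\le2k$, the class probabilities are valid and (A1) holds.

Apply Lemma 10 at each of the $M$ points, with $\epsilon=2k^2h$ and $\eta=2N\epsilon^2/M\le8k^4c_kM^{-1/k}$. For small $c_k$, the two laws of $N$ samples are within $1/2$ in total variation. The two values of $f^*$ differ by $\tau h$, so every estimator has average risk at least $(\tau h)^2/16$. ∎

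## D Eliciting a maximum

### D.1 The losses

Let $g$ be a nonconstant real polynomial with only real roots, the largest being $r^*$. Put
$$L(r)=\int_0^re^t(g^2)'(t)\,dt.$$
For $t>r^*$ the integrand is positive. For $r<r^*$, integration by parts gives
$$L(r)-L(r^*)=e^rg(r)^2+\int_r^{r^*}e^tg(t)^2\,dt>0.$$
So $r^*$ is the unique minimizer of $L$.

For the maximum, take $g(t)=\prod_i(t-\mu_i)$. Then $L(r)$ is a polynomial in $\mu$ of degree at most $2k-1$, with coefficients continuous in $r$. In each monomial, replace the factors $\mu_i$ by the corresponding coordinates of distinct labels. The result is a bounded $(2k-1)$-observation loss with expectation $L$. This proves sufficiency in Theorem 8.

For Proposition 9, take $g(t)=(t-\mathbb EY)^2-\lambda^2\operatorname{Var}Y$, whose largest root is $\mathrm{ucb}_\lambda(Y)$. By independence and Fubini's theorem, the stated loss has expectation $\int_0^re^t(t-\mathbb EY)g(t)\,dt=L(r)/4$. ∎

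### D.2 Necessity in Theorem 8

Suppose an $m$-observation loss elicits the maximum, and restrict it to the laws $p(\mu)$ of §C.2. Its expectation $L(r,\mu)$ is a polynomial in $\mu$ of degree at most $m$, whose coefficients are bounded and measurable in $r$. Translate $r$ and all the $\mu_i$ so that $1/(k+1)$ becomes $0$.

**Smoothing.** Let $\chi$ be a smooth probability density supported sufficiently near $0$, and set
$$\tilde L(r,\mu)=\int\chi(t)\,L(r+t,\mu+t\mathbf 1)\,dt=\int\chi(s-r)\,L\big(s,\mu+(s-r)\mathbf 1\big)\,ds.$$
The second expression shows that $\tilde L$ is a polynomial in $\mu$ of degree at most $m$ with smooth coefficients. The first shows that, for some $a>0$ and all $\|\mu\|_\infty<a$, its unique minimizer over $|r|<a$ is $\max_i\mu_i$.

For $|r|<a$, define the polynomial $R_r(z)=(\partial_r\tilde L)(r,r\mathbf 1-z)$, where the derivative is in the first argument. It vanishes for all small $z\ge0$ with $\min_iz_i=0$. Hence it is divisible by $z_1\cdots z_k$, and so are its homogeneous parts. Because minimizers are unique, not every $R_r$ is zero.

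**Rescaling at a tie.** Let $j\le m$ be the least degree of a monomial that appears in any $R_r$. Suppose such a monomial appears at $r=r_1$, and let $R$ be the degree-$j$ part of $R_{r_1}$. For $t\in\mathbb R$ and $x\in\mathbb R^k$, as $\epsilon\downarrow0$,
$$\frac{\tilde L(r_1+\epsilon t,\ r_1\mathbf 1+\epsilon x)-\tilde L(r_1,\ r_1\mathbf 1+\epsilon x)}{\epsilon^{j+1}}\longrightarrow\Phi(t,x):=\int_0^tR(s\mathbf 1-x)\,ds.$$
The polynomial $\Phi$ is homogeneous of degree $j+1$. As a function of $t$, it has a global minimum at $\max_ix_i$ and a critical point at every $x_i$. It is nonconstant in $t$ whenever $R(-x)\ne0$.

**Reflection.** If $j+1$ were odd, then $\Phi(t,x)=-\Phi(-t,-x)$ would be bounded above as well as below in $t$. It would then be constant in $t$ for every $x$, a contradiction. So $j+1$ is even and $\Phi(t,x)=\Phi(-t,-x)$. Therefore $\min_ix_i$ is also a global minimizer.

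For each $i\ne1$, it follows that $\Phi(x_i,x)=\Phi(x_1,x)$ on the open set where $x_i$ is strictly largest and $x_1$ is strictly smallest. Both sides are polynomials, so the equality holds for all $x$.

Choose $x$ with distinct coordinates and $R(-x)\ne0$. The nonzero polynomial $t\mapsto\Phi(t,x)-\Phi(x_1,x)$ has a root of multiplicity at least two at each of $x_1,\dots,x_k$. Its degree is at most $j+1\le m+1$. Hence $m\ge2k-1$. ∎
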